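# Sum decomposition of convex envelopes for nondegenerate edge-concave functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of nonconvex functions is usually relaxed by adding the convex envelopes of its terms. Meyer and Floudas showed that this gives the convex envelope of a sum of two edge-concave functions if their envelope defining triangulations have a common projection. We consider any number of edge-concave summands over a product of polytopes, with any pattern of shared variables. We show that the envelopes add if the projections agree in pairs and no loop of summands reverses an edge. These conditions are also necessary when the summands are nondegenerate, that is, when the domains of linearity of their envelopes are simplices. The conditions can be tested in time polynomial in the size of the summands' triangulations.

## 1. Introduction

Branch and bound methods for global optimization need convex underestimators of functions of many variables. Convex envelopes are typically available only in low dimension, so a function is split into small summands which are relaxed one at a time. This paper asks when the splitting loses nothing.

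Let $V=\{1,\dots,n\}$. For $j\in V$ the variable $x_j$, which may be a vector, ranges over a polytope $P_j$ of positive dimension with vertex set $X_j$. For $S\subseteq V$ put $P_S=\prod_{j\in S}P_j$ and $X_S=\prod_{j\in S}X_j$. We consider
$$f(x)=\sum_{i\in I}f_i(x_{S_i}),$$
where $I$ is finite and the nonempty *scopes* $S_i$ cover $V$. The question is whether
$$\operatorname{convenv}(f,P_V)=\sum_{i\in I}\operatorname{convenv}(f_i,P_{S_i}).\tag{1}$$

A function $g$ on $P_S$ is *edge-concave* if it is concave on every segment parallel to an edge of $P_S$. Multilinear functions on boxes are examples, and $f$ is edge-concave if every $f_i$ is. The envelope of an edge-concave function depends only on its vertex values (Tardella, 2003):
$$\operatorname{convenv}(g,P_S)\big|_x=\min\Big\{\sum_{w\in X_S}\mu(w)g(w):\ \mu\text{ a probability distribution on }X_S\text{ with mean }x\Big\}.\tag{2}$$
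We call $g$ *nondegenerate* if the minimizer is unique for every $x$, or equivalently if all domains of linearity of the envelope are simplices. This holds whenever $\sum_w\lambda_wg(w)\ne0$ for every minimal affine dependency $\lambda$ of $X_S$. It therefore holds for all vertex values outside finitely many hyperplanes.

Several sufficient conditions for (1) are known. Rikun (1997) treated summands whose common variables range over a simplex. Meyer and Floudas (2005, Proposition 2) proved (1) for two summands whose envelope defining triangulations project onto the same triangulation of the shared factor. On a box, (1) also holds if all summands are submodular on the vertices, possibly after some coordinates are reflected (Lovász, 1983; Tawarmalani et al., 2013).

The closest general result is due to Tardella (2008), who showed that the vertex polyhedral envelopes add if and only if their sum is vertex polyhedral. His theorem needs no nondegeneracy. However, it is a condition on all vertices of a subdivision of the full domain, and there may be exponentially many of these. Combinatorial criteria are known for special summands. Crama (1993) related the exactness of termwise relaxations of monomials to balanced matrices. For a sum of terms $a_{jl}x_jx_l$, identity (1) holds exactly when every cycle has an even number of positive coefficients (Misener et al., 2015; see also Boland et al., 2017). Other work characterizes exactness for a whole class of objectives at once, specified by a language (Kolmogorov et al., 2015) or a hypergraph (Del Pia and Khajavirad, 2025).

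We give a combinatorial criterion with no restriction on the number of summands, the sizes of their scopes, or the way the scopes overlap.

- Proposition 1 gives two conditions on the summands' triangulations. They imply (1) for all edge-concave summands, and are equivalent to (1) for nondegenerate ones. The theorem of Meyer and Floudas and the bilinear cycle criterion are special cases.
- Proposition 2 shows that the conditions can be tested in polynomial time when the triangulations are given. In particular, (1) is decidable in polynomial time for nondegenerate edge-concave summands on a box, each in a bounded number of variables.

Section 2 develops the geometry of projected triangulations and defines loops. The characterization is proved in Section 3 and the algorithm is described in Section 4. Section 5 states what remains open.

## 2. Geometry of projected triangulations

A triangulation $T$ of $P_S$ always has vertex set $X_S$. We identify its simplices, of all dimensions, with their vertex sets. For $x\in P_S$ let $\mu_T(x)$ be the distribution on $X_S$ given by the barycentric coordinates of $x$ in $T$. Because simplices meet in common faces,
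$$\text{a distribution with mean }x\text{ supported on a simplex of }T\text{ equals }\mu_T(x).\tag{3}$$
Fixing some variables at vertices gives a face of $P_S$. The simplices of $T$ in that face triangulate it, and we call this triangulation a *restriction* of $T$.

We say that $T$ *defines* the envelope of $g$ if $\mu_T(x)$ solves (2) for every $x$. Such a triangulation always exists, and it is unique when $g$ is nondegenerate. From now on $T_i$ is a triangulation of $P_{S_i}$, and $\mu_i(x)=\mu_{T_i}(x_{S_i})$ for $x\in P_V$. A subfamily $J\subseteq I$ *glues at* $x$ if some distribution on $X_V$ has $S_i$-marginal $\mu_i(x)$ for every $i\in J$. This is an instance of the marginal problem of Vorob'ev (1962).

**Lemma 1.** *Let each $f_i$ be edge-concave, with envelope defined by $T_i$. If $I$ glues at $x$, then (1) holds at $x$. The converse holds if every $f_i$ is nondegenerate.*

*Proof.* The right side of (1) is a convex underestimator of $f$, so it is at most the left side. A gluing distribution has mean $x$, and the expectation of $f$ under it equals the right side. This gives the reverse inequality.

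Conversely, let $\nu$ solve (2) for $f$ at $x$. Its $S_i$-marginal is feasible in (2) for $f_i$. Equality in (1) makes every such marginal optimal, and nondegeneracy identifies it with $\mu_i(x)$. ∎

We say that $T$ *projects onto* $D\subseteq S$ if the $D$-marginal of $\mu_T(x)$ depends only on $x_D$.

**Lemma 2.** *$T$ projects onto $D$ if and only if some triangulation $T^D$ of $P_D$ contains the projection of every simplex of $T$. In that case $T^D$ is the restriction of $T$ to each face $P_D\times\{z\}$, $z\in X_{S\setminus D}$, and the $D$-marginal of $\mu_T(x)$ is $\mu_{T^D}(x_D)$. If $T$ projects onto $D$ and $D'$, it projects onto $D\cap D'$.*

*Proof.* If $T^D$ exists, the marginal is $\mu_{T^D}(x_D)$ by (3). If the marginal depends only on $x_D$, it can be computed on any face $P_D\times\{z\}$. Taking $x$ to be the barycenter of a simplex shows that the simplex projects to a simplex of the restriction to that face. A triangulation is determined by its map $\mu$, so $T^D$ is unique. Finally, a function on a product which depends only on $x_D$, and also only on $x_{D'}$, depends only on $x_{D\cap D'}$. ∎

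The family $(T_i)$ is *compatible* if $\mu_i(x)$ and $\mu_h(x)$ have the same marginal on $S_i\cap S_h$ for all $i,h,x$. This common marginal then depends only on $x_{S_i\cap S_h}$. By Lemma 2, compatibility says that $T_i$ and $T_h$ project onto the same triangulation of $P_{S_i\cap S_h}$. It is the condition of Meyer and Floudas, imposed on every pair.

*Example 1.* On $[0,1]^3$ let $g(y,a,b)=ab-2ya-2yb$. Its convex envelope is the maximum of the following six functions.

| Affine function | Vertices $yab$ where it equals $g$ |
|---|---|
| $-2a-2b$ | 000, 100, 110, 101 |
| $-a-b-y$ | 000, 110, 101, 111 |
| $-a-2y$ | 000, 001, 101, 111 |
| $-b-2y$ | 000, 010, 110, 111 |
| $-3y$ | 000, 010, 001, 111 |
| $a+b-4y-1$ | 010, 001, 011, 111 |

Thus $g$ is nondegenerate. Its triangulation projects onto $\{y,a\}$ and $\{y,b\}$. It does not project onto $\{a,b\}$, since the edges $\{000,111\}$ and $\{010,001\}$ project to crossing diagonals.

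Fix a *reference edge* of each $P_j$, with endpoints $\varepsilon_j^-,\varepsilon_j^+$ and midpoint $\varepsilon_j^0$, and put $\chi(\varepsilon_j^\pm)=\pm1$. The next lemma is the familiar correspondence between triangulated prisms and locally acyclic orientations (see De Loera et al., 2010; Haase et al., 2021).

**Lemma 3.** *Let $T$ project onto $D$, let $j\in S\setminus D$, and fix the remaining variables at a vertex $z$. For an edge $\{u,v\}$ of $T^D$, the distribution $\mu_T(\frac{u+v}2,\varepsilon_j^0,z)$ is uniform on one of the pairs*
$$\{(u,\varepsilon_j^-,z),(v,\varepsilon_j^+,z)\},\qquad\{(v,\varepsilon_j^-,z),(u,\varepsilon_j^+,z)\}.$$
*Write $u<v$ in the first case and $v<u$ in the second. Then $<$ is a linear order on every simplex of $T^D$.*

*Proof.* The distribution is supported on the four corners of a parallelogram and has its center as mean. Opposite corners therefore have equal mass. The support is affinely independent, so it is one diagonal. By (3), the other diagonal is not an edge of $T$.

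Suppose that $u<v<w<u$ in a simplex, and consider the support of $\mu_T(\frac{u+v+w}3,\varepsilon_j^0,z)$. Each of $u,v,w$ occurs in it, and at least one occurs with $\varepsilon_j^+$. If one occurs with $\varepsilon_j^+$, its successor cannot occur with $\varepsilon_j^-$. Going round the cycle, we find that $\varepsilon_j^-$ never occurs, contrary to the value of the mean. ∎

We also use the standard uniqueness of comonotone couplings.

**Lemma 4.** *Let distributions on finite linearly ordered sets $Y_1,\dots,Y_t$ have quantile functions $q_1,\dots,q_t$. The only joint distribution with these marginals whose support is a chain in the product order is the law of $(q_1(\tau),\dots,q_t(\tau))$, with $\tau$ uniform on $(0,1)$.*

*Proof.* List the chain in increasing order and assign to its points consecutive intervals of $(0,1)$ whose lengths are their masses. Each coordinate becomes a nondecreasing function of $\tau$ with the prescribed law, so it equals the quantile function almost everywhere. ∎

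For the rest of this section assume that $(T_i)$ is compatible. Let $G$ be the graph on $V$ in which two variables are adjacent if they lie in a common scope. Write $N[p]$ for the set consisting of $p$ and its neighbors.

Let $jl$ be an edge of $G$ and let $z\in X_V$. Take a scope $S_i\supseteq\{j,l\}$ and fix its other variables at $z$. The reference edges of $P_j$ and $P_l$ then span a square face of $P_{S_i}$, exactly one diagonal of which belongs to $T_i$. Define
$$s_z(jl)=\chi(w_j)\chi(w_l),$$
where $w$ is either endpoint of that diagonal. By compatibility this sign does not depend on $i$. For a path or cycle $H$, let $s_z(H)$ be the product of the signs of its edges.

A *loop* consists of distinct summands $i_0,\dots,i_k$ with $k\ge2$, an edge $\{u,v\}$ of $T_{i_0}$, variables $j_1,\dots,j_{k-1}$, and a vertex $z\in X_V$. With $M=\{j\in S_{i_0}:u_j\ne v_j\}$, these must satisfy:

1. each $j_r$ lies in $S_{i_r}$ and $S_{i_{r+1}}$, and in no other scope of the loop;
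2. $M$ meets $S_{i_1}$ and $S_{i_k}$ in disjoint nonempty sets, and misses $S_{i_2},\dots,S_{i_{k-1}}$;
3. $z$ agrees with $u$ on $S_{i_0}\setminus M$.

The *center* of the loop is the point $x$ equal to $(u+v)/2$ on $S_{i_0}$, to $\varepsilon^0_{j_r}$ at each $j_r$, and to $z$ elsewhere. Every $\mu_{i_r}(x)$ is uniform on an edge $e_r$ of $T_{i_r}$. For $r=1$ and $r=k$ this is Lemma 3, and for $1<r<k$ the edge is a diagonal of a square face.

Let $w$ and $w'$ be the endpoints of $e_1$ and $e_k$ that agree with $u$ on their common variables. Put $\alpha=\chi(w_{j_1})$ and $\beta=\chi(w'_{j_{k-1}})$. The *sign* of the loop is
$$\alpha\beta\prod_{r=2}^{k-1}s_z(j_{r-1}j_r).\tag{4}$$
Geometrically, the shared variables match the endpoints of consecutive edges $e_r$. The loop is negative when these matchings carry $u$ round to $v$.

## 3. Characterization of decomposable sums

**Proposition 1.** *A family of triangulations $(T_i)_{i\in I}$ glues at every point of $P_V$ if and only if*

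**(A)** *it is compatible, and*

**(B)** *every loop is positive.*

*Consequently, if the $f_i$ are edge-concave and their envelopes are defined by triangulations satisfying (A) and (B), then (1) holds. If the $f_i$ are edge-concave and nondegenerate, then (1) holds if and only if their envelope defining triangulations satisfy (A) and (B).*

We first prove two lemmas. Call $J\subseteq I$ *connected outside* $U\subseteq V$ if the graph on $J$ that joins $h,h'$ when $S_h\cap S_{h'}\not\subseteq U$ is nonempty and connected. The first lemma shows that loops force many more projections than compatibility asks for. Its induction resembles the construction of a distribution from conditional pair couplings along a vine (Bedford and Cooke, 2002).

**Lemma 5.** *Assume (A) and (B). If $J\subseteq I\setminus\{i\}$ is connected outside $S_i$, then $T_i$ projects onto $D(J)=S_i\cap\bigcup_{h\in J}S_h$.*

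*Proof.* We use induction on $|J|$. The case $|J|=1$ is (A). Otherwise let $h,h'$ be distinct leaves of a spanning tree of the graph on $J$. By induction $T_i$ projects onto $D_1=D(J\setminus\{h'\})$ and $D_2=D(J\setminus\{h\})$, whose union is $D(J)$. Put
$$C=D_1\cap D_2,\qquad A=D_1\setminus C,\qquad B=D_2\setminus C.$$
We may assume that $A$ and $B$ are nonempty. Then
$$A\subseteq S_i\cap S_h\subseteq A\cup C,\qquad B\subseteq S_i\cap S_{h'}\subseteq B\cup C,$$
and every other scope of $J$ meets $S_i$ inside $C$.

Take a shortest path $h=i_1,\dots,i_k=h'$ in the graph on $J$, and choose $j_r\in(S_{i_r}\cap S_{i_{r+1}})\setminus S_i$. Since the path is shortest, $j_r$ lies in no other scope of the path.

Fix $c\in X_C$ and a vertex $z\in X_V$ with $z_C=c$. Apply Lemma 3 to $T_h$, the set $S_i\cap S_h$, the variable $j_1$ and the vertex $z$. It gives a relation $<$ on $X_A$ which linearly orders the $A$-projection of every simplex of $T_i$ lying in the face $x_C=c$. In the same way $T_{h'}$ and $j_{k-1}$ give a relation on $X_B$. Reverse the latter if $\prod_{r=2}^{k-1}s_z(j_{r-1}j_r)=-1$.

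Let $\{u,v\}$ be an edge of $T_i$ with $u_C=v_C=c$, $u_A\ne v_A$ and $u_B\ne v_B$. With the chosen path and $z$, it forms a loop having $i_0=i$. By (4), positivity of this loop means that
$$u_A<v_A\iff u_B<v_B.$$

Now take any $x$ for which $\mu_i(x)$ gives the value $c$ positive probability, and condition on this value. We have shown that the conditional $(A\cup B)$-marginal is supported on a chain. By Lemma 4 it is determined by the conditional marginals on $A$ and on $B$, because the two relations do not depend on $x$. These marginals, and the probability of $c$, depend only on $x_{D_1}$ and $x_{D_2}$. Hence the $D(J)$-marginal of $\mu_i(x)$ depends only on $x_{D(J)}$. ∎

The second lemma says that, in order to condition on a variable, it suffices to make the marginals on pairs agree. Write $I(j)=\{i:j\in S_i\}$.

**Lemma 6.** *Let $p\in V$, and suppose that $I$ glues at every point whose $p$th coordinate is a vertex. Let $x\in P_V$. Suppose there are distributions $\rho_i$ on $X_{S_i\cup\{p\}}$, $i\in I$, such that*

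- *the $S_i$-marginal of $\rho_i$ is $\mu_i(x)$;*
- *all $\rho_i$ have the same $p$-marginal $\pi$;*
- *for each $j$, all $\rho_i$ with $i\in I(j)$ have the same $\{j,p\}$-marginal.*

*Then $I$ glues at $x$.*

*Proof.* Let $c\in X_p$ with $\pi(c)>0$, and condition every $\rho_i$ on the value $c$ at $p$. The conditional mean of variable $j$ is the same for all $i\in I(j)$. These means define a point $x^c$ with $x^c_p=c$. The conditional $S_i$-marginal is supported inside the support of $\mu_i(x)$, so by (3) it equals $\mu_i(x^c)$. If $\nu^c$ glues at $x^c$, then $\sum_c\pi(c)\nu^c$ glues at $x$. ∎

*Proof of Proposition 1.* The statements about envelopes follow from the first statement and Lemma 1.

Suppose that the family glues everywhere. Then (A) is immediate. Given a loop, glue at its center and take a point $w$ of the support with $w_{S_{i_0}}=u$. Then $\alpha=\chi(w_{j_1})$, $\beta=\chi(w_{j_{k-1}})$ and $s_z(j_{r-1}j_r)=\chi(w_{j_{r-1}})\chi(w_{j_r})$. The product (4) is therefore $+1$.

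For the converse assume (A) and (B), fix $x\in P_V$, and use induction on $|V|+|I|$. Both conditions are inherited by subfamilies and by the families obtained by fixing variables at vertices. In doing so we discard empty scopes and unused variables, and the empty family is trivial. Thus every proper subfamily glues everywhere, and the first hypothesis of Lemma 6 holds for every $p$.

*(i) Separation by a neighborhood.* This part is analogous to the use of star cutsets for perfect graphs (Chvátal, 1985). For $p\in V$, let $J_1,\dots,J_t$ be the maximal subfamilies of $I\setminus I(p)$ that are connected outside $N[p]$. If $t=0$, apply Lemma 6 with $\rho_i=\mu_i(x)$.

If $t\ge2$, each $I(p)\cup J_r$ is a proper subfamily, so it is glued at $x$ by some $\nu_r$. Put $\rho_i=\mu_i(x)$ for $i\in I(p)$. For $i\in J_r$ let $\rho_i$ be the $(S_i\cup\{p\})$-marginal of $\nu_r$. If $j\in N[p]$, some scope $S_h$ contains $j$ and $p$, and all the $\{j,p\}$-marginals in question equal that of $\mu_h(x)$. If $j\notin N[p]$, then $I(j)$ lies in one $J_r$, and they all come from $\nu_r$. The $p$-marginals agree as well, so Lemma 6 applies.

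We may therefore assume that
$$I\setminus I(p)\text{ is connected outside }N[p]\text{ for every }p\in V.\tag{5}$$

*(ii) Projections.* Call $D\subseteq V$ *closed* if $j\in D$ and $I(j)\subseteq I(l)$ imply $l\in D$. Scopes are closed, and so are intersections of closed sets. We claim that $T_i$ projects onto every closed $D\subseteq S_i$.

For $p\in S_i$ we have $S_i\subseteq N[p]$. By (5) and Lemma 5, $T_i$ projects onto
$$D_p=\{j\in S_i:I(j)\not\subseteq I(p)\}.$$
A closed proper subset $D$ of $S_i$ is the intersection of the sets $D_p$ with $p\in S_i\setminus D$. The claim follows from Lemma 2.

*(iii) Nested variables.* Suppose that $I(l)\subsetneq I(p)$ for some $l,p$. Let $W$ be the set of variables $j$ for which $I(j)$ is not a proper subset of $I(p)$. It is closed, contains $p$, and omits $l$.

Fix the variables outside $W$ at vertices. By (ii) and Lemma 2 the restricted triangulations are the $T_i^{S_i\cap W}$. Induction gives a distribution $\nu$ on $X_W$ that agrees with $\mu_i(x)$ on $S_i\cap W$ for every $i$.

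Put $\rho_i=\mu_i(x)$ for $i\in I(p)$. If $i\notin I(p)$ then $S_i\subseteq W$, and we take $\rho_i$ to be the corresponding marginal of $\nu$. For $j\in W$ every $\{j,p\}$-marginal in question equals that of $\nu$. For $j\notin W$ we have $I(j)\subseteq I(p)$, and the marginals agree by (A). Again Lemma 6 applies.

*(iv) The remaining case.* Group variables with the same set $I(j)$ into *blocks*. The sets $I(j)$ of different blocks are now incomparable, so every union of blocks is closed. Each scope is a union of blocks. By (ii) and (A), every union of blocks $D$ that lies in a scope carries a triangulation $T^D$ onto which all $T_i$ with $S_i\supseteq D$ project.

Suppose there are at most two blocks. Then either some scope is $V$ and its distribution glues, or every scope is a single block and a product distribution glues. So assume that there are at least three blocks.

Let $K$ be the graph on the blocks in which two blocks are adjacent if they lie in a common scope. For any block $A$, every other block lies in a scope missing $A$. By (5), $K-A$ is connected. Hence $K$ is 2-connected.

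Let $A,B$ be adjacent, and let $a=(a^-,a^+)$ and $b=(b^-,b^+)$ be directed edges of $T^A$ and $T^B$. As in the proof of Lemma 3, exactly one diagonal of the parallelogram $a\times b$ is an edge of $T^{A\cup B}$. Put $\sigma(a,b)=+1$ if it joins $(a^-,b^-)$ to $(a^+,b^+)$, and $\sigma(a,b)=-1$ otherwise. Reversing one edge changes this sign.

Fix $z\in X_V$ and a variable $j_A$ in each block $A$. Let $r_A$ be the edge of $P_A$ formed by the reference edge of $P_{j_A}$, with the other variables of $A$ fixed at $z$.

*Claim.* Take a cycle of $K$ and a directed edge of $T^A$ for each block $A$ on it. Suppose this edge is $r_A$, in either direction, except possibly at two consecutive blocks. Then the product of the signs $\sigma$ round the cycle is $+1$.

A chord splits the cycle into two shorter cycles of the same kind, whose products multiply to the original product. We may therefore assume that the cycle $A_0,\dots,A_k$ is chordless, with exceptional blocks $A_0$ and $A_k$.

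If it is a triangle inside one scope $S_i$, evaluate $\mu_i$ at a point whose three block coordinates are the midpoints of the three edges. Any point of the support projects to an endpoint of each of the three diagonals, which gives product $+1$.

Otherwise choose $S_{i_0}\supseteq A_k\cup A_0$ and $S_{i_r}\supseteq A_{r-1}\cup A_r$ for $1\le r\le k$. None of these scopes meets a third block of the cycle. The diagonal over the two exceptional edges, completed by $z$, is an edge of $T_{i_0}$ by Lemma 2. With $j_r=j_{A_r}$ it forms a loop. By Lemma 2 again, the sign (4) of this loop is the product in question. The claim follows from (B).

Apply the claim first with no exceptional block. All cycles of $K$ are positive, so the edges $r_A$ can be directed to make $\sigma(r_A,r_B)=+1$ on every edge of $K$ (Harary, 1953).

Next let $a$ be any directed edge of $T^A$. Since $K-A$ is connected, the claim shows that $\sigma(a,r_B)$ is the same for all neighbors $B$ of $A$. Direct $a$ so that this value is $+1$. By Lemma 3, these directions order every simplex of $T^A$ linearly. Every edge $AB$ of $K$ lies on a cycle, so a third use of the claim gives $\sigma(a,b)=+1$ for all edges $a,b$ so directed.

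Let $u,v$ be two points in the support of $\mu_i(x)$. If they differ on blocks $A$ and $B$, their projections form an edge of $T^{A\cup B}$. Hence $u_A<v_A$ if and only if $u_B<v_B$, and the support is a chain. Let $q_A$ be the quantile function of $\mu_{T^A}(x_A)$. By Lemma 4, the law of $(q_A(\tau))_A$, taken over all blocks, has $S_i$-marginal $\mu_i(x)$ for every $i$. Thus $I$ glues at $x$. ∎

The implication from (A) and (B) to (1) uses only that the envelope of each $f_i$ is given by (2). This is the sense in which Meyer and Floudas use the term edge-concave. Two summands admit no loop, so we recover their theorem, and we obtain its converse for nondegenerate edge-concave summands. The converse needs some such assumption. If the zero function of $(a,b)$ is added to the function $g$ of Example 1, then (1) holds and (A) fails.

For bilinear terms it suffices to check (1) at half-integral points (Luedtke et al., 2012). This extends to nondegenerate summands in three variables.

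**Corollary 1.** *Let every $P_j$ be $[0,1]$, and let every $f_i$ be edge-concave and nondegenerate with $|S_i|\le3$. Then (1) holds if and only if it holds on $\{0,\frac12,1\}^n$.*

*Proof.* Suppose that (1) holds at these points. By Lemma 1 the family glues there. Centers of loops are half-integral, so it suffices to prove (A). Let $D=S_i\cap S_h$. The case $|D|\le1$ is trivial. Gluing at midpoints of edges shows that every edge of $T_i$ projects to a simplex of each restriction of $T_h$ to a face $P_D\times\{z\}$, and vice versa.

If $|D|=2$, the projected edges of both triangulations therefore use only one diagonal of the square. Both project onto the triangulation with that diagonal.

If $|D|=3$, the two triangulations have the same edges. Were $\mu_i(x)\ne\mu_h(x)$, their difference would contain a sign consistent minimal affine dependency, with positive part a simplex of $T_i$ and negative part a simplex of $T_h$. It has at most five points, so one part has at most two points and belongs to both triangulations. Both parts then belong to one triangulation, contrary to (3). ∎

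*Example 2.* Consider the three summands of $f=g(y,a,b)+ac-bc$ on $[0,1]^4$. The triangle $a,b,c$ is positive for both vertex values of $y$. Nevertheless, the long edge $\{000,111\}$ of Example 1 forms a negative loop with the other two summands. At the center of the cube the right side of (1) is $-2$ and the left side is $-3/2$. Thus (B) cannot be restricted to diagonals of square faces.

## 4. Algorithm for recognizing decomposable sums

There may be exponentially many loops, and their signs depend on the vertex $z$. This section shows that (A) and (B) can still be tested efficiently. The input consists of the sets $X_j$, a reference edge of each $P_j$, and the full-dimensional simplices of each $T_i$. In particular every point of every $X_{S_i}$ appears in the input.

We need some graph terminology.

- A cycle of $G$ is *plain* if each of its edges lies in a scope containing no third vertex of the cycle.
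- A *hole* is a chordless cycle of length at least four. Every hole of $G$ is plain.
- A side $ab$ of a triangle $abc$ is *free* if there is a path from $a$ to $b$ whose interior is nonempty and avoids $N[c]$. A triangle is *rigid* if all three sides are free.
- A signed graph is *good* if all its holes and rigid triangles are positive.

Fix $z^0\in X_V$. Let $\mathcal Z$ be the set of vertices that differ from $z^0$ only inside a single scope, so that $|\mathcal Z|\le\sum_i|X_{S_i}|$. The algorithm accepts if the following three tests succeed.

**Step 1:** Test compatibility.

**Step 2:** Test a polynomial number of loops, chosen so as to reduce all loops to plain cycles.

**Step 3:** For each $z\in\mathcal Z$, test that all plain triangles are positive and that $(G,s_z)$ is good.

### 4.1. Step 1: compatibility

For each pair $i,h$ put $D=S_i\cap S_h$ and restrict $T_i$ to one face $P_D\times\{z\}$. Check that every full-dimensional simplex of $T_i$ and of $T_h$ projects to a simplex of this restriction. By Lemma 2 this decides (A).

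### 4.2. Step 2: reduction to plain cycles

A plain cycle $H$ and a vertex $z$ give a loop of sign $s_z(H)$. For its summands take scopes as in the definition of a plain cycle, and for $\{u,v\}$ take the square diagonal belonging to one edge of $H$.

Conversely, given a loop, choose $j_0\in M\cap S_{i_1}$ and $j_k\in M\cap S_{i_k}$. Then $j_0,j_1,\dots,j_k$ is a plain cycle, which we call a *companion* of the loop. By (4), the product of the signs of the loop and its companion is
$$\alpha\beta\,s_z(j_0j_1)\,s_z(j_{k-1}j_k)\,s_z(j_kj_0).\tag{6}$$
This depends only on the *head* of the pair, by which we mean the summands $i_0,i_1,i_k$, the edge $\{u,v\}$, the variables $j_0,j_1,j_{k-1},j_k$, and the values of $z$ on $U=S_{i_0}\cup S_{i_1}\cup S_{i_k}$. There are polynomially many candidate heads.

For each candidate, first check those requirements of a loop and companion that involve only these data. If $j_1=j_{k-1}$, then $k=2$ and nothing further is required. Otherwise consider the bipartite incidence graph between the summands whose scopes miss $M$ and the variables in $(V\setminus U)\cup\{j_1,j_{k-1}\}$. The head extends to a loop exactly when this graph has a path from $j_1$ to $j_{k-1}$. Indeed, a loop supplies such a path, and a shortest path is induced and so supplies a loop.

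For every head that extends, construct one loop and test that both it and its companion are positive. These tests are necessary for (B). If they all succeed, then by (6) every loop has the same sign as each of its companions.

### 4.3. Step 3: holes and rigid triangles

Triangles can be enumerated, and freeness is a connectivity test. To deal with holes we complete separators to cliques. The same operation is used for chordal completion by Berry et al. (2006). Here it must also keep track of signs.

**Lemma 7.** *Whether a signed graph is good can be decided in polynomial time.*

*Proof.* In this proof $(G,s)$ is an arbitrary signed graph. For a vertex $p$ and a component $B$ of $G-N[p]$, let $Z$ be the set of vertices outside $B$ that have a neighbor in $B$. If every such $Z$ is a clique, then $G$ has no hole, and only the rigid triangles need checking.

Otherwise choose $p,B$ with $Z$ not a clique. Then $B$ is a component of $G-Z$, and $p$ lies in another component $B'$. Every vertex of $Z$ is adjacent to $p$, so it has neighbors in both components. Form $G^+$ by adding every missing edge $ab$ within $Z$, with sign $s(ab)=s(ap)s(pb)$. We show that $G$ is good if and only if the following hold:

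(a) every rigid triangle of $G$ is positive;

(b) every triangle of $G^+$ with exactly one new side, that side being free in $G^+$, is positive;

(c) $G^+$ is good.

Conditions (a) and (b) can be checked directly. Since each round adds an edge, this equivalence proves the lemma.

*Suppose that $G$ is good.* Then (a) holds. Let $ab$ be a new edge, and let $R$ be a chordless path of $G$ from $a$ to $b$ with interior outside $Z$. We have
$$s(R)=s(ab).\tag{7}$$
If the interior lies in $B$, this is because $R$ and $p$ form a hole. Otherwise $R$ forms a hole with a chordless path through $B$, and the first case applies to that path.

Let $abc$ be as in (b), with new side $ab$. If $c\notin Z$, apply (7) to the path $a,c,b$. If $c\in Z$, a path witnessing that $ab$ is free has its interior outside $Z$. Shortened to a chordless path of $G$, it forms a hole with $c$, and (7) again shows that $abc$ is positive. This proves (b).

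A hole of $G^+$ without new edges is a hole of $G$. A hole with a new edge meets the clique $Z$ only in that edge, so it is positive by (7). It remains to consider a rigid triangle $abc$ of $G^+$.

- *No new side.* The triangle is rigid in $G$. To see this, take a path witnessing that $ab$ is free in $G^+$. If $c\in Z$, it uses no new edge. If $c\notin Z$, replace its new edges by paths through one of $B,B'$ that does not contain $c$. The other two sides are treated alike.
- *One new side.* The triangle is positive by (b).
- *Two new sides, $ac$ and $bc$.* The triangle has the same sign as $pab$, and we show that $pab$ is rigid in $G$. Its side $ab$ is free through $B$. A path witnessing that $bc$ is free in $G^+$ has its interior outside $Z\cup N[a]$. Extending it by $cp$ shows that $pb$ is free in $G$, because $c$ is not adjacent to $a$ in $G$. The side $pa$ is symmetric.
- *Three new sides.* The triangle is positive by the definition of the new signs.

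This proves (c).

*Suppose that (a), (b) and (c) hold.* Let $H$ be a hole of $G$. If $H\cap Z$ is a clique of $G$, then $H$ is a hole of $G^+$ and is positive.

Otherwise the vertices of $H\cap Z$ cut $H$ into arcs. An arc with interior vertices has ends $a,b$ that are nonadjacent in $G$. With the new edge $ab$ it forms either a hole of $G^+$, or a triangle whose new side is free through $B$ or $B'$. In both cases the arc has sign $s(ap)s(pb)$.

Suppose some $c\in H\cap Z$ is adjacent in $G$ to all the other vertices of $H\cap Z$. Then $H\cap Z$ consists of three consecutive vertices $a,c,b$. The long arc shows that the side $ab$ of $abc$ is free in $G^+$, so $H$ is positive by (b).

In the remaining case every vertex of $H\cap Z$ has a nonneighbor in $H\cap Z$. The sign of $H$ is the product of the signs of the triangles $pab$, over the edges $ab$ of $H$ that lie in $Z$. Each such triangle is rigid in $G$. Its side $ab$ is free through $B$. For the side $pb$, walk along $H$ from $b$, away from $a$, to a vertex of $Z$ not adjacent to $a$, and then step to $p$. The side $pa$ is symmetric. By (a), $H$ is positive. ∎

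### 4.4. Correctness

**Proposition 2.** *Given the triangulations $T_i$ as above, Steps 1–3 decide in polynomial time whether (A) and (B) hold. Hence they decide (1) if the $f_i$ are edge-concave and nondegenerate and the $T_i$ define their envelopes.*

*Proof.* Each step takes polynomial time by Sections 4.1–4.3.

Assume (A) and (B). Steps 1 and 2 succeed, and all plain cycles are positive for every $z$. For Step 3 it remains to consider a rigid triangle $abc$ that is not plain, and so lies in some scope $S_i$.

Let $B$ be a component of $G-N[c]$ containing neighbors of both $a$ and $b$. The summands whose scopes meet $B$ are connected outside $S_i$. Their scopes cover $a$ and $b$ and omit $c$. By Lemma 5, the $\{a,b\}$-marginal of $\mu_i(x)$ does not depend on $x_c$.

Let $x$ equal the reference midpoints at $a,b,c$ and equal $z$ elsewhere. Replacing $x_c$ by $z_c$ shows that every $w$ in the support of $\mu_i(x)$ satisfies $\chi(w_a)\chi(w_b)=s_z(ab)$. The same holds for the other two sides, so the triangle is positive.

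Conversely, assume that all three steps succeed. Then (A) holds. We first show that every hole or plain triangle $H$ is positive for every $z\in X_V$. If not, choose $z$ with $s_z(H)=-1$ such that $R=\{j:z_j\ne z_j^0\}$ is minimal. By Step 3, $R$ lies in no scope.

Consider the $2^{|R|}$ vertices $z'$ obtained from $z^0$ by changing a subset of $R$ to its values in $z$. By minimality, the product of $s_{z'}(H)$ over these vertices is $-1$. But the sign of any one edge depends only on the variables of a scope, and so is independent of some variable of $R$. Its product over these vertices is therefore $+1$, a contradiction.

Now suppose that there is a negative loop, and take one with the fewest summands. Let $z$ be its vertex and $H$ a companion, so that the loop has $|H|$ summands. By Step 2, $s_z(H)=-1$. By the previous two paragraphs, $H$ has a chord. Let $S_i$ contain this chord, and let $Q$ be the set of vertices of $H$ in $S_i$.

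Let $x$ equal the reference midpoints on $Q$ and equal $z$ elsewhere. Fix $w$ in the support of $\mu_i(x)$. The set $Q$ cuts $H$ into arcs, each with at most $|H|-2$ edges. We show that an arc $L$ from $j$ to $l$ satisfies
$$s_z(L)=\chi(w_j)\chi(w_l).\tag{8}$$
For each edge of $L$ choose a scope containing no third vertex of $H$. If $L$ is a single edge, (8) follows from compatibility of that summand with $i$.

Otherwise, the $\{j,l\}$-marginal of $\mu_i(x)$ gives equal mass to opposite corners of the reference square. Some $w'$ in the support therefore differs from $w$ at both $j$ and $l$. The edge $\{w,w'\}$ has $\{j,l\}\subseteq M\subseteq Q$. It forms a loop with the chosen scopes, once $z$ is changed to agree with $w$ on $Q\setminus M$. This change affects no other scope of the loop, so its sign is $\chi(w_j)\chi(w_l)s_z(L)$. The loop has at most $|H|-1$ summands and is therefore positive. This proves (8).

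Multiplying (8) over all arcs gives $s_z(H)=+1$, a contradiction. Thus (B) holds. The last assertion follows from Proposition 1. ∎

If the numbers $|X_{S_i}|$ are bounded, the triangulations can be computed from rational vertex coordinates and values in polynomial time. For three-dimensional boxes the procedure of Meyer and Floudas (2005, Section 3) supplies the required input.

*Example 3.* With $g$ as in Example 1, let $t\ge2$ and consider the $2t$ summands of
$$f=\sum_{r=1}^t g(y,a_r,b_r)-\sum_{r=1}^t b_ra_{r+1}$$
on the unit cube, with indices modulo $t$. Two scopes share at most one variable, so (A) holds. The plain cycles are the triangles $y,b_r,a_{r+1}$ and the rim $a_1,b_1,\dots,a_t,b_t$.

A loop with a triangle as companion is positive. Indeed, each of its triangulations projects onto the relevant pair of variables, with the diagonal from $00$ to $11$. In a loop with the rim as companion, $y$ cannot belong to $M$, and the sign is $(-1)^t$. Hence (1) holds exactly when $t$ is even. It then holds although the scopes form cycles and no reflection of coordinates makes $g$ submodular.

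## 5. Conclusions

For nondegenerate edge-concave summands on a product of polytopes, the envelopes fail to add for only two reasons: two projected triangulations disagree, or a loop reverses an edge. Both obstructions can be detected in polynomial time from the triangulations of the summands, without constructing the envelope of the sum.

For degenerate edge-concave summands the two conditions remain sufficient, for any choice of envelope defining triangulations, but they are not necessary. We do not know whether (1) can be decided in polynomial time for degenerate summands in a bounded number of variables.
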